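# The Price of Mixing Priors in Pretrained Empirical Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers for the Poisson empirical Bayes (Poisson-EB) task are pretrained on a mixture of prior families, multiplied by a random scale $\theta_{\max}$. This work asks how much regret such a generalist gives up against a specialist trained only on the test distribution. Write $K=\log n/\log\log n$, so that the minimax regret for $n$ means in $[0,h]$ has order $K^2/n$. We show that the worst-case price of mixing $M$ families has order $K^{3/2}\min\{\log M,\sqrt K\}/n$. Now let $\theta_{\max}$ be uniform on $[0,h]$ in both training and testing. Then the worst-case price of knowing neither the family nor the scale is $(1+o(1))\,h(\log n+2\log M)/n$, provided $\log M=o(K^2)$. At a single test scale, however, a random $\theta_{\max}$ can cost a constant fraction of the minimax regret. The upper bounds assume no structure or separation of the families, and the lower bounds hold for every architecture.

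## 1 Introduction

Teh, Jabbour and Polyanskiy [TJP25] found that a small transformer, pretrained on synthetic data, can beat the classical empirical Bayes estimators. Their training distribution hedges in two ways. A coin flip chooses between neural-generated priors and Dirichlet process priors, and the sampled means are then multiplied by a random $\theta_{\max}$.

They measure what each hedge costs. Mixing the two families adds at most about $0.02$ to the regret [TJP25, Appendix A.3]. Randomizing the scale adds about 40% when the test scale is fixed [TJP25, Section 5.1]. We ask how large these costs can be for arbitrary families.

*Poisson-EB task:* The means $\theta_1,\dots,\theta_n$ are i.i.d. from an unknown prior $\pi\in\mathcal P([0,h])$, and we observe independent $X_i\sim\mathrm{Poi}(\theta_i)$. Let $f_\pi$ be the marginal pmf of $X_i$. An oracle that knows $\pi$ uses
$$\theta_\pi(x)=(x+1)\frac{f_\pi(x+1)}{f_\pi(x)}.$$
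The regret of an estimator $\hat\theta$ is $\frac1n\sum_i\mathbb E(\hat\theta_i-\theta_\pi(X_i))^2$. Its minimax value is $\Theta_h(K^2/n)$, where $K=\log n/\log\log n$ [PW21].

*The price of mixing.* We call the regret of the generalist minus that of the specialist the *gap*. There is a natural guess for its size. Under log-loss, mixing $M$ families costs at most $\log M$ in total over all sequence lengths, which suggests $\log M/n$ at length $n$. Passing from log-loss to regret costs a factor $K$, so one expects $K\log M/n$. This guess is too small in general and too large when the scale is random. Our contributions are the following.

1. In Section 4.1, we prove an oracle inequality with leading constant one and show that its remainder has the optimal order. For two families of equal weight, the worst-case gap is $\Theta_h(K^{3/2}/n)$.

2. In Section 4.2, we show that under a uniform $\theta_{\max}$, mixing costs at most $2h\log M/n$. Not knowing the scale costs at most $(1+o(1))h\log n/n$ more. Both constants are sharp.

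3. Also in Section 4.2, we show that these bounds need the test scale to be random as well. At one fixed test scale the gap can reach order $K^2/n$, even with a single family.

In short, the gap measures how quickly the data reveal the family as the Poisson means are scaled up. One bit can be revealed within a window of scales of width about $K^{-3/2}$, and no faster. A random scale rarely lands in such a window.

## 2 Related work

**Pretrained empirical Bayes.** Cannella, Teh, Han and Polyanskiy [CTHP26] model the pretrained transformer as the Bayes estimator of its training distribution, and we do the same. They construct training distributions with worst-case regret $O(K^2\log n/n)$. Ignatiadis and Kankanala [IK26] analyze Dirichlet process priors in the Gaussian model. These works compare with the oracle rather than with a specialist. The best earlier bound we know on the average gap is the minimax regret $O(K^2/n)$ itself [PW21].

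**Mixtures of tasks.** Ma, Wang and Samworth [MWS25] show that pretraining on a mixture of regression tasks preserves the optimal rate of each component. Wakayama and Suzuki [WS25] study how quickly the task type is identified in context. Long et al. [LWD+26] consider the generalist's excess risk over a specialist in time series forecasting. The cumulative log-loss bound for mixtures is classical; see [Bar87]. Our results concern one sequence length and arbitrary families.

**Tools.** Our proofs use the following ideas from earlier work.

- The information–estimation identity for the Poisson channel is from [GSV08, AW12]. Averaging over a channel parameter to avoid phase transitions appears in [Mon08].
- The regret–Hellinger comparison is from [JPW22].
- An extra observation on $k$ symbols can be simulated with error $O(\sqrt k/n)$; see [Mam86, AGSV20].
- Our hard priors are a variant of the orthogonal-polynomial perturbations in [PW21]. We combine them with random coding in the dispersion window [PPV10]. The resulting families are finite task pools, as in the experiments of [RPCG23].

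## 3 Preliminaries

The cap $h>0$ is fixed. Implicit constants depend only on $h$. Statements involving $K$ assume that $n$ is large enough in terms of $h$.

### 3.1 Specialists and generalists

A *family*, or prior-on-priors, is a distribution $\Pi$ on $\mathcal P([0,h])$. It generates data by drawing $\pi\sim\Pi$ and then $(\theta,X)$ as above. We exclude the family that always returns $\delta_0$, so the law $P_\Pi$ of $X=(X_1,\dots,X_n)$ is everywhere positive. The population training loss is minimized by
$$\hat\theta_{\Pi,i}(X)=\mathbb E_\Pi[\theta_i\mid X]=(X_i+1)\frac{P_\Pi(X+e_i)}{P_\Pi(X)}.\tag{1}$$
On data from $\Pi_1$, the regret of the generalist $\hat\theta_\Pi$ exceeds that of the specialist $\hat\theta_{\Pi_1}$ by
$$\mathsf{Gap}(\Pi_1,\Pi)=\frac1n\,\mathbb E_{\Pi_1}\|\hat\theta_\Pi-\hat\theta_{\Pi_1}\|^2 .$$

Bounds on the gap carry over to trained networks. Suppose a network's loss under a mixture $\Pi$ exceeds the minimum by $\varepsilon$. Its excess regret over the specialists, averaged with the mixture weights, is exactly the average gap plus $\varepsilon$. On a component of weight $w$, its excess regret is at most $(\sqrt{\mathsf{Gap}}+\sqrt{\varepsilon/w})^2$.

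### 3.2 Training with a random scale

Let $\pi^s$ be the law of $s\theta$ for $\theta\sim\pi$, and let $\Pi^s$ be the law of $\pi^s$ for $\pi\sim\Pi$. A *base family* $\Lambda$ is a family on $\mathcal P([0,1])$. Drawing $\theta_{\max}$ uniformly from $[0,h]$ turns it into
$$\bar\Lambda=\frac1h\int_0^h\Lambda^s\,ds .$$

## 4 Understanding the price of mixing

### 4.1 Mixing arbitrary families

We begin with an upper bound for each component of a mixture.

**Theorem 4.1.** *Let $\Pi=w\Pi_1+(1-w)\Pi_2$ with $0<w\le\frac12$, and put $b=\log(1/w)$. Then*
$$\mathsf{Gap}(\Pi_1,\Pi)\lesssim\frac Kn\Big(\min\{b\sqrt K,\;K\}+b\Big).$$

The bound grows linearly in $b$ up to $b=\sqrt K$, has order $K^2/n$ until $b=K$, and then grows again. All three regimes are attained.

**Theorem 4.2.** *For every $M\ge2$, with $\Pi=\frac1M\sum_j\Pi_j$,*
$$\sup_{\Pi_1,\dots,\Pi_M}\ \frac1M\sum_{j=1}^M\mathsf{Gap}(\Pi_j,\Pi)\asymp\frac{K^{3/2}}n\min\{\log M,\sqrt K\}.\tag{2}$$
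*Moreover, for every $w\in[e^{-\sqrt n},\frac12]$, some pair $\Pi_1,\Pi_2$ attains the bound of Theorem 4.1 up to a constant.*

The proofs are in Appendix B, and we sketch them here. For the upper bound, we replace the last token by a copy of a random earlier token. This changes the law of the sequence by only about $\sqrt K/n$, so the last token says little about the family. For the lower bound, each family is a random pool of priors. We tune the pool size so that, with probability about $\log M/\sqrt K$, the data single out the true prior within its own pool but not within the union of the pools.

### 4.2 What does a random $\theta_{\max}$ do?

With a random scale, every factor of $K$ disappears.

**Theorem 4.3.** *Let $\Lambda,\Lambda_1$ be base families with $\Lambda\ge w\Lambda_1$, where $0<w\le1$, and put $b=\log(1/w)$. For all $n\ge1$ and $h>0$,*
$$\mathsf{Gap}(\bar\Lambda_1,\bar\Lambda)\le\frac{2hb}n,\tag{3}$$
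$$\frac1h\int_0^h\mathsf{Gap}(\Lambda_1^s,\bar\Lambda)\,ds\le\frac hn\big(\log(1+nh)+2b+2\big).\tag{4}$$

The specialist in (3) knows the family. The specialist in (4) also knows the scale. The next result shows that (4) is asymptotically exact, and that the average over $s$ cannot be removed.

**Theorem 4.4.** *(a) Let $M=M_n\ge1$ satisfy $\log M=o(K^2)$. With $\Lambda=\frac1M\sum_j\Lambda_j$,*
$$\sup_{\Lambda_1,\dots,\Lambda_M}\ \frac1{Mh}\sum_{j=1}^M\int_0^h\mathsf{Gap}(\Lambda_j^s,\bar\Lambda)\,ds=(1+o(1))\,\frac hn\,(\log n+2\log M).\tag{5}$$
*(b) There are a base family $\Lambda$ and a scale $s\in[h/2,h]$ with $\mathsf{Gap}(\Lambda^s,\bar\Lambda)\gtrsim K^2/n$.*

For the upper bounds, we compare the gap with the derivative of a relative entropy with respect to scale. A small dilation barely changes a uniform scale distribution, so this derivative is small. For the lower bounds, we store about $\frac12\log n$ nats of the prior's identity in its mean. A specialist that knows $\theta_{\max}$ reads them from the sample mean. The generalist must recover them from high-order moments.

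Together, the theorems determine how many families can be mixed at negligible cost.

**Corollary 4.5.** *Let $2\le M\le e^{K^2}$. The left side of (2) is negligible compared with the minimax regret if and only if $\log M=o(\sqrt K)$. The left side of (5) is negligible if and only if $\log M=o(K^2)$.*

## 5 Conclusion, limitation and future work

We have determined the worst-case cost of both hedges in the training protocol of [TJP25]. Mixing two families always costs a vanishing fraction of the minimax regret. Randomizing the scale does too on average, but at a given test scale it can cost a constant fraction. The experiments of [TJP25] rank the two costs in the same order.

**Limitation.** Our extremal families depend on $n$ and are built for the purpose, and $K$ grows very slowly. The results therefore do not predict the numbers observed at $n=512$, and we ran no experiments. We also do not analyze training dynamics. The leading constant in (2) remains open, as do the analogues for normal means and for vector-valued observations.

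## A Detailed Discussion on Setups

### A.1 Hard priors

Put $\tau=1/\log n$, $a=h/(1+\tau)^2$ and $m=\lfloor K/100\rfloor$. Write $\Delta g(x)=g(x+1)-g(x)$.

**Lemma A.1.** *There are priors $\pi_v$, indexed by $v\in\mathbb R^m$ with $|v|\le n^{1/4}$, and a map $\varphi:\mathbb Z_{\ge0}\to\mathbb R^m$ with the following properties. Each $\pi_v$ has mean $a$ and support in $[a(1-\tau),a(1+\tau)]$. With $f_v=f_{\pi_v}$ and $\mathbb E_0$ the expectation under $f_0$:*

1. *$f_v=f_0\,(1+n^{-1/2}\langle v,\varphi\rangle)$, where $\mathbb E_0\varphi=0$, $\mathbb E_0\varphi\varphi^\top=I$ and $|\varphi|\le n^{1/20}$;*
2. *$\mathbb E_0\langle z,\Delta\varphi\rangle^2\gtrsim m|z|^2$ for all $z\in\mathbb R^m$;*
3. *$n\,\mathrm{KL}(f_{\pi_v^\gamma}\|f_{\pi_0^\gamma})\le8\gamma^m|v|^2$ for $0<\gamma\le1$.*

*Proof.* Let $\pi_0$ be uniform on $[a(1-\tau),a(1+\tau)]$. Let $\mathcal U$ be the span of the Legendre polynomials of degrees $m,\dots,2m-1$ on this interval. Put $p=\mathrm{Poi}(a)$ and $\lambda_\theta(x)=e^{a-\theta}(\theta/a)^x$. For $u\in\mathcal U$ define
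$$R=\int\lambda_\theta\,d\pi_0=\frac{f_0}p,\qquad g=\int\lambda_\theta\,u(\theta)\,d\pi_0,\qquad\varphi_u=\frac gR,\qquad\mu_j=\int(\theta-a)^ju\,d\pi_0 .$$
Then $|\varphi_u|\le\|u\|_\infty$, and $\mu_j=0$ for $j<m$. We have $\mathbb E_p\lambda_\theta\lambda_{\theta'}=e^{(\theta-a)(\theta'-a)/a}$ and $\Delta\lambda_\theta=\frac{\theta-a}a\lambda_\theta$. Hence
$$G^2:=\mathbb E_pg^2=\sum_{j\ge m}\frac{\mu_j^2}{a^jj!},\qquad\mathbb E_p(\Delta g)^2=\frac1a\sum_{j\ge m}\frac{j\mu_j^2}{a^jj!}\ge\frac maG^2.\tag{6}$$

**Sup norm.** Write $u=\sum_{j<2m}c_j\big(\frac{\theta-a}{a\tau}\big)^j$. The Legendre expansion gives $\sum|c_j|\le C^m\|u\|_\infty$ and $\|u\|_\infty^2\le4m^2\int u^2d\pi_0$. Also $\int u^2d\pi_0=\sum c_j\mu_j(a\tau)^{-j}$ and $|\mu_j|\le\sqrt{a^jj!}\,G$. Therefore
$$\|u\|_\infty\le C_h^m\tau^{-2m}(2m)^mG\le(\log n)^{4m}G\le n^{1/25}G.$$

**Change of measure.** Jensen's inequality gives $R\ge e^{-a\tau}\ge\frac12$. In the other direction, $R(x)\le e^{a\tau}(1+\tau)^x$. So $R\le3$ for $x\le\log n$, and $\sum_{x>\log n}pR^2\le1/n$. For bounded $\psi$ it follows that
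$$\mathbb E_p(R\psi)^2\le3\,\mathbb E_0\psi^2+\|\psi\|_\infty^2/n.\tag{7}$$
Put $\|u\|^2=\mathbb E_0\varphi_u^2=\mathbb E_p[g^2/R]$. Applying (7) to $\varphi_u$ gives $G^2/4\le\|u\|^2\le2G^2$. In particular $\|u\|_\infty\le n^{1/20}\|u\|$.

**Construction.** Take a basis $u_1,\dots,u_m$ of $\mathcal U$ that is orthonormal for $\|\cdot\|$. Set $\varphi=(\varphi_{u_j})_j$ and $d\pi_v=(1+n^{-1/2}\sum_jv_ju_j)\,d\pi_0$. The perturbation is at most $n^{-1/5}$ in absolute value and is orthogonal to $1$ and $\theta$. So $\pi_v$ is a prior with mean $a$, and property 1 holds.

For property 2, use $\Delta g(x)=R(x+1)\Delta\varphi_u(x)+\Delta R(x)\varphi_u(x)$ and $|\Delta R|\le\tau R$. By (6),
$$(\sqrt{m/a}-\tau)\,G\le(1+\tau)\big(\mathbb E_p(R\Delta\varphi_u)^2\big)^{1/2}.$$
Now apply (7) to $\Delta\varphi_u$; its last term is $o(G^2)$.

For property 3, scaling replaces $a$ by $\gamma a$ and $\mu_j$ by $\gamma^j\mu_j$. By (6) it multiplies $G^2$ by at most $\gamma^m$, and the bound $R\ge\frac12$ persists. With $u=n^{-1/2}\sum_jv_ju_j$ we get $\mathrm{KL}\le\chi^2\le2\gamma^mG^2\le8\gamma^m|v|^2/n$. ∎

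### A.2 The gap as a derivative

Let $\ell(x,y)=x\log(x/y)-x+y$. The next lemma follows from the identity of [AW12], whose short derivation we include.

**Lemma A.2.** *Let $D(\gamma)=\mathrm{KL}(P_{\Pi_1^\gamma}\|P_{\Pi^\gamma})$. Then $D$ is continuously differentiable and nondecreasing. If the priors drawn from $\Pi_1^\gamma$ and $\Pi^\gamma$ are supported in $[h_0,h_1]$, then*
$$2h_0\,\gamma D'(\gamma)\le n\,\mathsf{Gap}(\Pi_1^\gamma,\Pi^\gamma)\le2h_1\,\gamma D'(\gamma).$$

*Proof.* Let $P,Q$ be the two laws, let $\alpha,\beta$ be their estimators (1), and put $\rho=P/Q$. We have $\gamma\partial_\gamma P(x)=P(x)\sum_i(x_i-\alpha_i(x))$, and likewise for $Q$. Termwise differentiation is valid because $|\log\rho(x)|=O(1+\sum_ix_i)$, locally uniformly in $\gamma$. Thus
$$\gamma D'(\gamma)=\sum_i\mathbb E_P\big[(X_i-\alpha_i)\log\rho(X)-(X_i-\beta_i)\big]=\sum_i\mathbb E_P\,\ell(\alpha_i,\beta_i).$$
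The last step uses $\mathbb E_P[X_i\psi(X)]=\mathbb E_P[\alpha_i\psi(X+e_i)]$ and $\rho(X+e_i)/\rho(X)=\alpha_i/\beta_i$, both of which follow from (1). Finally, Taylor's theorem gives
$$2\min(x,y)\,\ell(x,y)\le(x-y)^2\le2\max(x,y)\,\ell(x,y).\qquad∎$$

## B Technical Proofs

### B.1 Upper bound for arbitrary families

We use two published inequalities.

* **Multinomial bound** [Agr20]. If $\hat p$ is the empirical distribution of $N$ samples from a law $f$ on $d$ symbols, then $\mathbb Ee^{N\mathrm{KL}(\hat p\|f)/2}\le2^{d-1}$.
* **U-statistic bound** [GLZ00, Corollary 3.4, in moment form]. Let the $X_i$ be i.i.d., and let $g$ be a bounded symmetric kernel with $\mathbb Eg(x,X_1)=0$ for all $x$. Then for $q\ge2$,
$$\Big\|\sum_{i\ne j}g(X_i,X_j)\Big\|_q\lesssim q^{1/2}n\|g\|_{L^2}+qn\|g\|_{L^2\to L^2}+q^{3/2}\big(n\sup_x\mathbb Eg(x,X_1)^2\big)^{1/2}+q^2\|g\|_\infty .$$

Let $k$ be the least integer with $\mathbb P(\mathrm{Poi}(h)\ge k)<1/n$, so that $k\lesssim K$. For a prior $\pi$ with $f=f_\pi$, split the values into frequent ones, $\mathcal F=\{y:nf(y)\ge1\}$, and rare ones, $\mathcal R=\mathcal F^c$. Note that $|\mathcal F|\le k$. Let $N(y)$ count the occurrences of $y$ in $X$, and define
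$$N_A=\sum_{y\in A}N(y),\qquad U_A=\sum_{y\in A:\,f(y)>0}\frac{N(y)(N(y)-1)}{n(n-1)f(y)} .$$

**Lemma B.1.** *Under any $\pi\in\mathcal P([0,h])$, for all $q\ge2$,*
$$\|N_{\mathcal R}\|_q\lesssim q,\qquad\|U_{\mathcal R}\|_{3/2}\lesssim\frac1n,\qquad\|U_{\mathcal F}-1\|_q\lesssim\frac{\sqrt{qK}+q^2}n .$$

*Proof.* For $y\ge2h$ we have $f(y+1)\le f(y)/2$. Hence $\sum_{y\in\mathcal R}(nf(y))^{1/3}\lesssim1$. In particular $N_{\mathcal R}$ is binomial with bounded mean, which gives the first bound.

For $y\in\mathcal R$, factorial moments give
$$\mathbb E[(N(y)(N(y)-1))^{3/2}]\le\mathbb E[(N(y)(N(y)-1))^2]\le7(nf(y))^2.$$
So the $y$-th term of $U_{\mathcal R}$ has $L^{3/2}$ norm $\lesssim(nf(y))^{1/3}/n$. Summing gives the second bound.

For the third, let $\psi(x)=\big((\mathbf 1_{\{x=y\}}-f(y))/\sqrt{f(y)}\big)_{y\in\mathcal F}$. This vector is centered, has covariance at most $I$, and satisfies $|\psi|^2\le n$. Expanding,
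$$\frac1{n(n-1)}\sum_{i\ne j}\langle\psi(X_i),\psi(X_j)\rangle=U_{\mathcal F}-1+\frac{2N_{\mathcal R}}n-f(\mathcal R).$$
For $g(x,x')=\langle\psi(x),\psi(x')\rangle$ we have $\|g\|_{L^2}^2\le k$, $\|g\|_{L^2\to L^2}\le1$, $\sup_x\mathbb Eg(x,X_1)^2\le n$ and $\|g\|_\infty\le n$. The U-statistic bound finishes the proof. ∎

*Proof of Theorem 4.1.* Write $\mathbb E_1$ and $\mathbb E$ for expectations under $\Pi_1$ and $\Pi$, including the draw of $\pi$. Let $Z=(X_1,\dots,X_{n-1})$. Let $p_1$ and $p$ be the conditional pmfs of $X_n$ given $Z$ under the two families. Let $\rho=P_{\Pi_1}/P_\Pi$, and let $\rho_-$ be the same ratio for $Z$. Both ratios are at most $e^b$ and have mean one under $\Pi$.

**Reduction to Hellinger distance.** By (1), when $X_n=y$ the two estimates of $\theta_n$ are $\alpha=(y+1)p_1(y+1)/p_1(y)$ and $\beta=(y+1)p(y+1)/p(y)$. Both lie in $[0,h]$. With $d=\sqrt{p_1}-\sqrt p$,
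$$\sqrt{p_1(y)}\,(\sqrt\alpha-\sqrt\beta)=\sqrt{y+1}\,d(y+1)-\sqrt\beta\,d(y).$$
Square this, sum over $y<k$, and use exchangeability. Writing $H_k^2(p_1,p)=\sum_{y\le k}d(y)^2$, we obtain
$$\mathsf{Gap}(\Pi_1,\Pi)\le8h(k+h)\,\mathbb E_1H_k^2(p_1,p)+h^2/n.\tag{8}$$

**A bound for large $b$.** Let $\hat p$ be the empirical distribution of $Z$. Since $p=\mathbb E[f_\pi\mid Z]$, convexity and the Donsker–Varadhan inequality give
$$\mathbb E_1H_k^2(p,\hat p)\le\mathbb E[\rho_-H_k^2(f_\pi,\hat p)]\le\frac2{n-1}\Big(b+\log\mathbb E\,e^{(n-1)H_k^2(f_\pi,\hat p)/2}\Big).$$
Merge all values above $k$ into one symbol and use $H_k^2\le\mathrm{KL}$. The multinomial bound shows that the logarithm is at most $(k+1)\log2$. The same argument applies to $p_1$, so
$$\mathbb E_1H_k^2(p_1,p)\lesssim(K+b)/n.\tag{9}$$

**Duplicating a token.** Let $Y$ be a uniformly chosen coordinate of $Z$. For a symmetric function $\psi$ and a set $A$,
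$$\mathbb E_\pi[\psi(Z,Y)\mathbf 1_{\{Y\in A\}}]=\mathbb E_\pi\Big[\psi(X)\frac{\mathbf 1_{\{X_n=X_1\in A\}}}{f_\pi(X_1)}\Big]=\mathbb E_\pi[\psi(X)U_A].\tag{10}$$
Split the predictive divergence as
$$\mathbb E_1\mathrm{KL}(p_1\|p)=\underbrace{\mathbb E_1\log\frac{\rho(X)}{\rho(Z,Y)}}_{D_1}+\underbrace{\mathbb E\Big[\rho_-\log\frac{\rho(Z,Y)}{\rho_-}\Big]}_{D_2}.$$

By (10), $D_1=\mathbb E_1[(1-U_{\mathcal F}-U_{\mathcal R})\log\rho]$. Under $\Pi_1$ we have $\log\rho\le b$ and $\mathbb P(\log\rho<-t)\le e^{-t}$, so $\|\log\rho\|_3\lesssim b$. Hölder's inequality and Lemma B.1 give $D_1\lesssim b\sqrt K/n$.

For $D_2$, use the sets $\mathcal F,\mathcal R$ of the prior $\pi\sim\Pi$. When $Y\in\mathcal F$, bound the integrand by $\rho(Z,Y)-\rho_-$. When $Y\in\mathcal R$, bound it by $\rho_-(b-\log\rho_-)\le b\rho_-+1$. By (10) and $\mathbb E\rho=\mathbb E\rho_-=1$,
$$D_2\le\mathbb E[\rho\,(U_{\mathcal F}-1)]+\mathbb E\Big[\big((b+1)\rho_-+1\big)\frac{N_{\mathcal R}}{n-1}\Big].$$
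Take $q=b+2$. The $L^{q/(q-1)}$ norms of $\rho$ and $\rho_-$ are at most $e^{b/q}\le e$. Lemma B.1 then gives $D_2\lesssim(\sqrt{bK}+b^2)/n$. Therefore
$$\mathbb E_1H_k^2(p_1,p)\le\mathbb E_1\mathrm{KL}(p_1\|p)\lesssim(b\sqrt K+b^2)/n.\tag{11}$$
Insert (11) into (8) when $b\le\sqrt K$, and insert (9) otherwise. ∎

### B.2 Lower bound for arbitrary families

*Proof of Theorem 4.2.* The average gap is at most the regret of $\hat\theta_\Pi$ under $\Pi$. That is at most the minimax regret, which is $O(K^2/n)$ [PW21, Theorem 2]. With Theorem 4.1, this gives the upper bound in (2).

For the lower bounds we use the priors of Lemma A.1. Put $P_v=f_v^{\otimes n}$. The oracle rules satisfy
$$\theta_{\pi_v}(x)-\theta_{\pi_0}(x)=\theta_{\pi_0}(x)\,\frac{n^{-1/2}\langle v,\Delta\varphi(x)\rangle}{1+n^{-1/2}\langle v,\varphi(x)\rangle},\qquad\theta_{\pi_0}\ge\frac h2.\tag{12}$$
Consider the matrices $\frac1n\sum_i\varphi\varphi^\top(X_i)$ and $\frac1n\sum_i\Delta\varphi\Delta\varphi^\top(X_i)$. Let $E_0$ be the event that all their entries are within $n^{-1/4}$ of their means. Under any $P_v$, Hoeffding's inequality gives $\mathbb P(E_0)=1-o(1)$. Since $f_v\ge f_0/2$, on $E_0$ we have
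$$\frac1n\sum_i\langle z,\Delta\varphi(X_i)\rangle^2\gtrsim m|z|^2\quad\text{for all }z.\tag{13}$$

**Gaussian approximation.** Let $V$ be uniform on $\{\pm1\}^m$ and let $X\sim P_V$. Let $\bar P$ be the law of $X$, and let $\omega$ be the posterior of $V$. Put $\imath(v)=\log(P_v(X)/\bar P(X))$ and $\zeta=n^{-1/2}\sum_i\varphi(X_i)$.

On $E_0$, a Taylor expansion gives $\log(P_v/P_0)(X)=\langle v,\zeta\rangle-m/2+o(1)$ uniformly over the cube. Indeed, the error in the quadratic term is $O(m^2n^{-1/4})$, and the cubic remainder is $O(m^{3/2}n^{-7/20})$. Consequently, uniformly in $v$,
$$\imath(v)=\sum_j(v_j\zeta_j-\log\cosh\zeta_j)+o(1),\qquad\omega(v)=(1+o(1))\prod_j\frac{e^{v_j\zeta_j}}{2\cosh\zeta_j}.\tag{14}$$

We now use Yurinskii's coupling [Pol02, Chapter 10, Theorem 10]. It concerns a sum of independent centered vectors in $\mathbb R^m$ whose third absolute moments total $\beta$. The sum can be coupled to a Gaussian vector of the same covariance, within distance $3\varepsilon$, with failure probability tending to zero as $\beta m/\varepsilon^3\to0$.

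Given $V$, the vector $\zeta$ has mean $V$ and covariance $I+O(n^{-2/5})$, and $\beta=O(n^{-7/20})$. Take $\varepsilon=1/m$. With probability $1-o(1)$, the vector $(V_j\zeta_j)_j$ is then within distance $O(1/m)$ of a vector of i.i.d. $N(1,1)$ variables $\xi_j$.

Put $c_*=\mathbb E[\xi_1-\log\cosh\xi_1]$. This is the mutual information of a binary-input Gaussian channel, so $c_*>0$. Define $\eta>0$ by $\mathbb E\tanh\xi_1=1-2\eta$. Call $v$ *near* if $\langle v,V\rangle>(1-\eta)m$. With probability at least $\frac12$, the event $E_0$ holds together with
$$|\imath(V)-c_*m|\le C\sqrt m,\qquad\omega(\text{near})=o(1),\qquad\omega\{v:\imath(v)\le\imath(V)\}\ge\tfrac14.\tag{15}$$
We check the three conditions in turn.

- The first fails with probability at most $0.1+o(1)$ for large $C$, by (14) and Chebyshev's inequality.
- Under the product measure in (14), $\langle v,V\rangle$ has variance at most $m$. With probability $1-o(1)$ its mean is $(1-2\eta+o(1))m$, which gives the second.
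- The third fails with probability at most $\frac14$, because $V$ has law $\omega$ given $X$.

Let $b'=\min\{\log M,\sqrt m\}$. By pigeonhole, there is a number $t\ge c_*m-C\sqrt m$ such that the event
$$E=E_0\cap\{(15)\text{ holds}\}\cap\{t\le\imath(V)\le t+b'\}$$
has probability $\gtrsim b'/\sqrt m$. Set $A=8/\eta$ and $N=\lfloor e^t/A\rfloor$. On $E$,
$$AN\le e^{\imath(V)}\le2AMN.\tag{16}$$

**Random pools.** Draw $V_{jl}$, for $j\le M$ and $l\le N$, independently and uniformly from the cube. Let $\Pi_j$ be uniform on the list $\pi_{V_{j1}},\dots,\pi_{V_{jN}}$. By symmetry, the expected average gap equals $\frac1n\mathbb E\|\hat\theta_\Pi-\hat\theta_{\Pi_1}\|^2$ with the data generated by $V=V_{11}$.

Condition on $(V,X)\in E$. Posterior weights are proportional to $e^{\imath(V_{jl})}$. The entries other than $V_{11}$ are still independent and uniform. For each of them and each set $\mathcal B$,
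$$\mathbb E\big[e^{\imath(V_{jl})}\mathbf 1_{\{V_{jl}\in\mathcal B\}}\mid V,X\big]=\omega(\mathcal B).\tag{17}$$

Consider first the true pool. With probability at least $\frac12$, we have $\sum_{l\ge2}e^{\imath(V_{1l})}\le2N$. By (16), the posterior mean $\bar v_1$ of $v$ within this pool then satisfies
$$\langle\bar v_1,V\rangle\ge(1-4/A)m=(1-\eta/2)m.$$

The other pools are independent of the first. Let $\Sigma$ be their total weight, and let $\Sigma'$ be the part coming from entries with $\imath(V_{jl})\le\imath(V)$. By (15) and (17), $\Sigma'$ has mean $\mu\ge MN/8$. By (16), its variance is at most $2AMN\mu\le16A\mu^2$. The Paley–Zygmund inequality gives $\Sigma\ge MN/16$ with probability at least $1/(4+64A)$.

By (15), (17) and Markov's inequality, the near entries contribute $o(MN)$ to $\Sigma$ with probability $1-o(1)$. When both events hold, the posterior mean $\bar v_2$ within the other pools satisfies
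$$\langle\bar v_2,V\rangle\le(1-\eta+o(1))m.$$

All these events hold together with conditional probability $\gtrsim1$. The generalist then gives the other pools posterior probability at least $\Sigma/(\Sigma+2AMN+2N)\gtrsim1$. So its posterior mean $\bar v$ satisfies
$$|\bar v-\bar v_1|\gtrsim|\bar v_2-\bar v_1|\gtrsim\sqrt m.$$

Both estimators are posterior averages of $\theta_{\pi_v}(X_i)$. On the cube, dropping the denominator in (12) causes an error of $O(mn^{-9/10})$ per coordinate. By (13),
$$\|\hat\theta_\Pi-\hat\theta_{\Pi_1}\|\ge c\sqrt m\,|\bar v-\bar v_1|-O(mn^{-2/5})\gtrsim m.$$
The expected average gap is therefore $\gtrsim m^2\,\mathbb P(E)/n\gtrsim m^{3/2}b'/n$. Some realization of the pools proves (2).

**General weights.** For $\Pi=w\Pi_1+(1-w)\Pi_2$, let $W$ be the posterior probability of $\Pi_1$. Then
$$\hat\theta_\Pi-\hat\theta_{\Pi_1}=(1-W)(\hat\theta_{\Pi_2}-\hat\theta_{\Pi_1}),$$
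so the gap increases as $w$ decreases. Take $M=\lfloor1/w\rfloor$ above. Let $\Pi_1$ be the pool with the largest gap, and let $\Pi_2$ be the average of the rest. This gives $\mathsf{Gap}\gtrsim\frac Kn\min\{b\sqrt K,K\}$.

It remains to attain $Kb/n$. Let $\Pi_1$ and $\Pi_2$ be the point masses at $\pi_v$ and $\pi_0$, where $|v|^2=b\le\sqrt n$. Then $\mathbb E_{P_v}[P_v/P_0]=(1+b/n)^n\le1/w$. By Markov's inequality, $1-W\ge\frac15$ with probability at least $\frac12$. Now (12) and (13) give $\mathsf{Gap}\gtrsim mb/n$. The better of the two constructions matches Theorem 4.1. ∎

### B.3 Upper bounds for a random scale

*Proof of Theorem 4.3.* Let $P_s$ and $Q_s$ be the laws of $X$ under $\Lambda_1^s$ and $\Lambda^s$, so that $Q_s\ge wP_s$. Put $\bar P_t=\frac1t\int_0^tP_s\,ds$, and define $\bar Q_t$ likewise. These are the laws of $X$ under $\bar\Lambda_1^{t/h}$ and $\bar\Lambda^{t/h}$.

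**Unknown family.** Let $D(t)=\mathrm{KL}(\bar P_t\|\bar Q_t)$. For $t<h$, split the scales into $[0,t]$ and $(t,h]$. Joint convexity of relative entropy gives $hD(h)\le tD(t)+(h-t)b$. Letting $t\uparrow h$ yields $hD'(h)\le b$. Lemma A.2 then gives (3).

**Unknown scale.** Under $\bar\Lambda_1$, the estimator $\hat\theta_{\bar\Lambda_1}$ is the conditional mean, given $X$, of the specialist that knows the scale. Hence the left side of (4) equals
$$\mathsf{Gap}(\bar\Lambda_1,\bar\Lambda)+\Xi,\qquad\Xi=\frac1h\int_0^h\mathsf{Gap}(\Lambda_1^s,\bar\Lambda_1)\,ds .$$
Put $J(t)=\int_0^1\mathrm{KL}(P_{\sigma t}\|\bar P_t)\,d\sigma$. Since $hJ(h)=\min_Q\int_0^h\mathrm{KL}(P_s\|Q)\,ds$, taking $Q=\bar P_t$ gives
$$hJ(h)\le tJ(t)+\int_t^h\mathrm{KL}(P_s\|\bar P_t)\,ds .$$
Apply Lemma A.2 for each $\sigma$, and then Fatou's lemma:
$$\frac{n\Xi}{2h}\le\liminf_{t\uparrow h}\ h\,\frac{J(h)-J(t)}{h-t}\le\limsup_{t\uparrow h}\sup_{s\in[t,h]}\mathrm{KL}(P_s\|\bar P_t).$$

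Conditioning on the unscaled means shows that $\mathrm{KL}(P_s\|P_{s'})\le n\,\ell(s,s')$. Keep only the scales in $[(1-\eta)t,t]$ in the mixture $\bar P_t$. For $\eta\le\frac12$, the last display is then at most
$$\log(1/\eta)+n\,\ell(h,(1-\eta)h)\le\log(1/\eta)+nh\eta^2 .$$
With $\eta=1/(2\sqrt{1+nh})$, this is at most $\frac12\log(1+nh)+1$. This proves (4). ∎

**Remark B.2.** The proof of (3) extends to any scale density $\nu$ on $[0,h]$ for which $s^{1-\kappa}\nu(s)$ is nonincreasing. In that case $\nu$ dominates $\gamma^\kappa$ times its own dilation by $\gamma<1$, and the bound becomes $2\kappa hb/n$.

### B.4 Lower bounds for a random scale

One construction gives all the remaining claims.

**Lemma B.3.** *Fix $\varepsilon\in(0,1)$. Let $M,L$ be positive integers with $L\le\sqrt n/\log^2n$ and $0<B:=\log(ML)\le2K^2$. Put*
$$\gamma_0=\exp\Big(-\frac{2B}{m^2}-\frac{\log(256/\varepsilon)}m\Big),\qquad s_0=\frac{\gamma_0h}{1+\tau}.$$
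*There are base families $\Lambda_1,\dots,\Lambda_M$, with average $\Lambda$, such that*
$$\frac1{Mh}\sum_j\int_{s_0}^h\mathsf{Gap}(\Lambda_j^s,\bar\Lambda)\,ds\ge(2-o(1))\frac{h\gamma_0^2}n\big((1-\varepsilon)B-2\big)-O(n^{-2}).$$

*Proof.* **A code that is readable only at large scales.** Put $d=\sqrt{32B}$ and $r=de^{B/m}=n^{o(1)}$. By a volume argument, the ball of radius $r$ in $\mathbb R^m$ contains $ML$ points $v_{jl}$ at mutual distance at least $d$. Draw $(j,l)$ uniformly and generate $X$ from $\pi_{v_{jl}}^\gamma$. Let $I(\gamma)$ be the mutual information between $(j,l)$ and $X$.

Property 3 of Lemma A.1 gives $I(\gamma_0)\le8\gamma_0^mr^2=\varepsilon B$.

Property 1 gives $\sum_x(\sqrt{f_v}-\sqrt{f_{v'}})^2\ge|v-v'|^2/(8n)$. At $\gamma=1$, distinct codewords therefore have Hellinger affinity at most $e^{-d^2/16}=e^{-2B}$. Maximum likelihood errs with probability at most $e^{-B}$, and Fano's inequality gives $I(1)\ge B-2$.

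**Storing $l$ in the mean.** Put $t_l=1-\frac{(l-1)\tau}{L(1+\tau)}$. Let $\Lambda_j$ choose $l$ with probability proportional to $t_l$, and return $\pi_{v_{jl}}$ scaled by $t_l(1+\tau)/h$. This prior is supported in $[0,1]$.

Let $j$ be uniform and let the scale $S$ be uniform on $[0,h]$. The prior that generates the data is $\pi_{v_{jl}}^\Gamma$, where $\Gamma=St_l(1+\tau)/h$. We must bound from below the generalist's regret minus the specialist's, both restricted to $\{S\ge s_0\}$.

**The specialist.** It knows $j$ and $S$, and $s_0\gtrsim1$. Its $L$ candidate priors have means separated by $\gtrsim\tau/L\ge\log n/\sqrt n$. By Bernstein's inequality, the sample mean identifies $l$ except with probability $2e^{-c\log^2n}$. So the specialist's regret is $O(n^{-2})$.

**The generalist.** Given $(j,l)$, the variable $\Gamma$ is uniform on $[0,t_l(1+\tau)]\supseteq[0,1]$. Our weights on $l$ cancel the lengths of these intervals. So given $\Gamma=\gamma\le1$, the pair $(j,l)$ is uniform. Also, $\Gamma$ has density at least $1/(1+\tau)$ on $[0,1]$, and $\Gamma\ge\gamma_0$ implies $S\ge s_0$.

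Given $\Gamma=\gamma$, no estimator beats the Bayes estimator that knows $\gamma$. Apply Lemma A.2 to each codeword against the uniform mixture of codewords, and average. This shows that the Bayes estimator has regret at least $\frac2n a(1-\tau)\gamma^2I'(\gamma)$. The generalist's regret on $\{S\ge s_0\}$ is thus at least
$$\frac{2a(1-\tau)}{(1+\tau)n}\int_{\gamma_0}^1\gamma^2I'(\gamma)\,d\gamma\ge(2-o(1))\frac{h\gamma_0^2}n\big(I(1)-I(\gamma_0)\big).\qquad∎$$

*Proof of Theorem 4.4.* (a) The upper bound is (4) with $w=1/M$. For the lower bound, take $L=\lfloor\sqrt n/\log^2n\rfloor$ in Lemma B.3. Then $B=\log M+(\frac12-o(1))\log n=o(m^2)$, so $\gamma_0\to1$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives (5).

When $\log n\ll\log M\ll K^2$, the term $\Xi$ of Appendix B.3 is negligible in (5). So the constant $2$ in (3) is also sharp.

(b) Take $M=1$, $L=2^m$ and $\varepsilon=\frac12$. Lemma B.3 gives $\int_{s_0}^h\mathsf{Gap}(\Lambda^s,\bar\Lambda)\,ds\gtrsim m/n$, while $h-s_0=O(1/m)$. Some $s\in[s_0,h]$ therefore has gap $\gtrsim m^2/n$. ∎

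*Proof of Corollary 4.5.* The first claim follows from (2). In the second, sufficiency follows from (4), since $\log n=o(K^2)$. For necessity, suppose $\log M\ge cK^2$ along a subsequence. Apply Lemma B.3 with $L=1$ and $\varepsilon=\frac12$. Since $\gamma_0$ is bounded below, the left side of (5) is at least a constant multiple of $K^2/n$ along that subsequence. ∎
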